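# Exponential-Time Hardness of Multilevel Risk Programming with Unrestricted Horizon, for All Non-Entropic Law-Invariant Convex Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eckstein, Eskandani and Fan make a risk-averse multistage linear program time consistent by requiring each later part of the plan to be optimal for its own recourse problem. They prove that the three-stage problem is $\mathcal{NP}$-hard for mean-semideviation and for average value at risk.

This paper shows that, when the number of stages is part of the input, the problem is hard for alternating exponential time with polynomially many alternations. It therefore has no polynomial-time algorithm, whether or not $\mathcal P=\mathcal{NP}$. The result holds for every law-invariant convex risk measure outside the entropic family, in which we count the expectation and the worst outcome. It holds even if the scenario tree is listed explicitly, the variables are bounded, every recourse problem has an optimal solution, and a small constant error in the optimal value is allowed.

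For the same risk measures and any fixed number $T\ge3$ of stages, the problem is $\Sigma^p_{T-2}$-hard. Both lower bounds are exact for measures with efficiently constructible linear programming descriptions, including the two named above. For entropic measures, bounded instances collapse to a single convex program.

## 1 Introduction

A decision maker who applies one risk measure to the conditional distribution of total cost at every stage may wish to abandon a plan as information arrives. The classical response, due to Strotz (1955) and Pollak (1968), is to consider only plans that will actually be followed. Eckstein, Eskandani and Fan (2014) turn this principle into a multilevel model for stochastic programming. Their main theorem is that three-stage linear models are $\mathcal{NP}$-hard under mean-semideviation and under average value at risk. They conjecture the same for other polyhedral measures, and they point to entropic measures as a possible way to avoid multilevel models.

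More is known about multilevel linear programs in which each level may have an arbitrary objective. For a fixed number $k$ of levels, Jeroslow (1985) proved $\Sigma^p_{k-1}$-hardness. Buchheim (2023) gave the matching upper bound for $k=2$, and Sugishita and Carvalho (2026a) gave it for every fixed $k$. These lower bounds do not apply directly to the risk model, where all levels evaluate the same costs by the same rule. They also remain inside polynomial space, so they exclude efficient algorithms only under unproved assumptions.

We prove the following for every law-invariant convex risk measure that is not entropic. The precise definitions are in Section 2.

1. With the number of stages in the input, the problem is hard for alternating exponential time with polynomially many alternations (Proposition 9, the main result). This gives an unconditional exponential lower bound on running time (Corollary 10).
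2. With a fixed number $T\ge3$ of stages, it is $\Sigma^p_{T-2}$-hard (Proposition 12). The case $T=3$ contains the theorem of Eckstein et al. It also proves their conjecture for all law-invariant coherent measures other than the expectation and the worst outcome.
3. If the measure has an efficiently constructible linear programming description, the problem is complete for these classes (Propositions 11 and 13).

Multilevel programs can fail to attain their optimal values, and this failure can itself cause hardness (Sugishita and Carvalho 2026b). Our main reduction does not use it: all of its recourse problems are solvable after every feasible history.

The proof has three steps. First, outside the entropic family, the relative marginal weights of fixed cost levels must depend on their probabilities. This characterization is related to the theorem of Kupper and Schachermayer (2009) on time-consistent law-invariant measures, and to the coherent case treated by Shapiro (2012). We prove the form we need directly, using marginal weights in the spirit of the local utilities of Machina (1982).

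Second, we use this dependence to make a node take an action exactly when its successor would not. A similar alternation occurs among the sophisticated procrastinators of O'Donoghue and Rabin (1999).

Third, we test the sign of a real number exactly. Consistent plans can jump at points of indifference (Peleg and Yaari 1973), but for a general risk measure a reduction cannot compute those points. We therefore place two identical jumps in sibling branches and let their common predecessor locate them. A scenario tree can then evaluate any sentence of the theory of real addition, whose complexity was determined by Berman (1980).

Sections 2 and 3 describe the model and the problem from which we reduce. Section 4 characterizes the entropic family, and Section 5 builds the scenario trees. Sections 6 and 7 treat variable and fixed horizons, and Section 8 discusses the scope of the results.

## 2 Risk Measures and Problem Setting

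### 2.1 Convex risk-measure rules

All probability spaces are finite, with positive rational probabilities.

**Definition 1** (LAW-INVARIANT CONVEX RULES) *A* rule *$\rho$ assigns a real number to each random variable on each such space. The number depends only on the distribution of the variable. On each space, $\rho$ is convex and nondecreasing, $\rho(0)=0$, and $\rho(Z+t)=\rho(Z)+t$ for $t\in\mathbb R$.*

Positive homogeneity is not required. Every rule is 1-Lipschitz in the maximum norm. We write $\rho_p(x)$ for the risk of a variable taking the value $x_i$ with probability $p_i$. The *entropic* rules are
$$\mathrm{Ent}_\theta(Z)=\theta^{-1}\log\mathbb E\,e^{\theta Z}\quad(0<\theta<\infty),\qquad \mathrm{Ent}_0=\mathbb E,\qquad \mathrm{Ent}_\infty=\max .$$
Only the last two are coherent.

**Definition 2** (POLYHEDRAL RULES) *A rule is* polyhedral *if a polynomial-time algorithm, given $p$, produces rational $f,H,J,h$ such that $\rho_p(x)=\min\{f^\top w\mid Hw\ge Jx+h\}$ for all $x$.*

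The usual formulations with auxiliary variables show that mean-semideviation $\mathrm{MSD}_\gamma$ and average value at risk $\mathrm{AVaR}_\alpha$ are polyhedral for rational $\gamma\in(0,1]$ and $\alpha\in(0,1)$. Neither is entropic.

### 2.2 Consequences of law invariance

We regard a subgradient $Q\in\partial\rho(Z)$ as a vector of masses, with $\langle Q,W\rangle=\sum_\omega Q(\omega)W(\omega)$. Its *density* at $\omega$ is $Q(\omega)/\mathrm P(\omega)$. The following facts are standard or follow from standard arguments.

**Proposition 3** *Let $\rho$ be a rule, and let $L$ be a random element of $\{1,\dots,n\}$ with positive distribution $\pi$.*

(a) *$\rho(\mathbb E[Z\mid L])\le\rho(Z)$.*

(b) *Each $Q\in\partial\rho(Z)$ is a probability vector. If $Z(\omega)<Z(\omega')$, its density at $\omega$ is at most its density at $\omega'$.*

(c) *If $q\in\partial\rho_\pi(x)$, then the vector with density $q_L/\pi_L$ belongs to $\partial\rho(x_L)$.*

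(d) *Suppose $\rho_\pi$ is differentiable at $x$. If $\|Z-x_L\|_\infty\le r$ and $Q\in\partial\rho(Z)$, then the marginal $q_i=Q\{L=i\}$ tends to $\nabla\rho_\pi(x)$ as $r\to0$, uniformly over the space, $Z$ and $Q$.*

(e) *If $x_1=\max_i x_i$, and $p,p'$ are rational probability vectors with $p_1,p_1'>0$, then*
$$|\rho_p(x)-\rho_{p'}(x)|\le\frac{(x_1-\min_i x_i)\,\|p-p'\|_1}{\min\{p_1,p_1'\}}.$$

*Proof.* (a) Split the space into equiprobable atoms. The conditional expectation is the average of the rearrangements of $Z$ within the level sets of $L$, and each rearrangement has risk $\rho(Z)$.

(b) Monotonicity gives $Q\ge0$, and translation equivariance gives total mass one. Let $\bar Z$ be obtained by averaging $Z$ over $\{\omega,\omega'\}$. By (a), $\langle Q,\bar Z-Z\rangle\le0$. The left side is a positive multiple of the density at $\omega$ minus the density at $\omega'$.

(c) Call the vector $Q$. Given $Z$, put $z_i=\mathbb E[Z\mid L=i]$. By (a),
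$$\rho(Z)\ge\rho_\pi(z)\ge\rho_\pi(x)+q^\top(z-x)=\rho(x_L)+\langle Q,Z-x_L\rangle .$$

(d) For every $z\in\mathbb R^n$,
$$\rho_\pi(z)\ge\rho(Z)+\langle Q,z_L-Z\rangle\ge\rho_\pi(x)+q^\top(z-x)-2r.$$
The marginals lie in the simplex, and all their limit points as $r\to0$ are thus subgradients at $x$.

(e) Call the right side $\Gamma$. Realize the two distributions as $Z,Z'$ on $m$ equiprobable atoms, differing with probability at most $\|p-p'\|_1$. Compare the averages of their $k$ largest entries. If $k/m\le\min\{p_1,p_1'\}$, both equal $x_1$. Otherwise they differ by at most $(m/k)\mathbb E|Z-Z'|\le\Gamma$. Hence $Z$ is weakly submajorized by $Z'+\Gamma$. Symmetric nondecreasing convex functions preserve this order (Marshall et al. 2011, Chapter 3), so $\rho(Z)\le\rho(Z')+\Gamma$. Now exchange $Z$ and $Z'$. □

### 2.3 The multilevel model

We use the linear case of the model in Section 3 of Eckstein et al. (2014), written on a scenario tree with stages $1,\dots,T$. Each node $v$ has a decision vector $X_v$, a cost $c_v^\top X_v$, and linear constraints on $X_v$ and the decisions of its ancestors. Those earlier decisions form the *history* at $v$. Let $F_v$ be the value of $\rho$ on the conditional distribution, given $v$, of the total cost from $v$ onward.

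Given a history, the *recourse problem* at $v$ minimizes $F_v$ over the decisions in the subtree of $v$. It is subject to the constraints at $v$ and to one further condition:

- If $v$ is at stage $T-1$, the constraints at its children must hold.
- If $v$ is at an earlier stage, the decisions in each child's subtree must be optimal for that child's recourse problem.

The problem at the root is the *top-level problem*.

> **Problem Class** MLRP($\rho$): **Multilevel Risk Programming**
>
> **Parameter:** A rule $\rho$.
>
> **Input:** An explicitly listed scenario tree with rational probabilities, costs and constraints, and a number $\lambda\in\mathbb Q$.
>
> **Output:** "Yes" if the top-level problem has a feasible solution of value at most $\lambda$, and otherwise "no".

We write $\mathrm{MLRP}_T(\rho)$ when $T$ is fixed. For coherent $\rho$, $\mathrm{MLRP}_3(\rho)$ is the decision version of the class BLRP($\rho$) of Eckstein et al. An instance is *bounded* if the plans satisfying all its linear constraints form a nonempty bounded set.

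The entropic rules must be excluded from our hardness results because of the following variant of Proposition 14 of Eckstein et al.

**Proposition 4** *For an entropic rule, a bounded instance has the same optimal value as the convex program that minimizes the root objective subject only to the linear constraints.*

*Proof.* Subject to the linear constraints, minimize lexicographically the sums of $F_v$ over stages $1,2,\dots,T-1$. A minimizer exists by compactness.

For an entropic rule, $F_v$ equals $c_v^\top X_v$ plus the same rule applied to the children's values. Lowering some $F_v$ by a change within its subtree would thus raise no ancestor's value, and would alter no other value at the same or an earlier stage. So no such change is possible. Backward induction now shows that the plan is feasible and optimal for every recourse problem along it. □

## 3 The Complexity of Real Addition Revisited

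A *sentence of real addition* is built from linear inequalities with integer coefficients, the connectives $\wedge,\vee,\neg$, and quantifiers over $\mathbb R$. Coefficients may be written in binary, since they can be expanded by repeated doubling.

Let $\mathcal{AEXP}_{\rm poly}$ be the class of languages decided by alternating Turing machines in time $2^{N^{O(1)}}$ with $N^{O(1)}$ alternations, where $N$ is the input length. It contains deterministic and nondeterministic exponential time. Strengthening a lower bound of Fischer and Rabin (1974), Berman (1980) proved that *deciding the truth of a sentence of real addition is $\mathcal{AEXP}_{\rm poly}$-complete under polynomial-time many-one reductions.* His formulation uses linearly many alternations, which is equivalent here by padding.

We need bounded variables and a single connective. Call a formula *reduced* if it has one of the forms
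$$\ell>0\qquad\text{or}\qquad\exists w\in[-1,1]\;(\varphi\wedge\neg\chi),$$
where $\ell$ is an integer affine function and $\varphi,\chi$ are reduced.

**Proposition 5** *Deciding the truth of a reduced sentence is $\mathcal{AEXP}_{\rm poly}$-hard.*

*Proof.* Put a sentence of real addition in prenex form, with variables $w_1,\dots,w_m$. Multiply its constant terms by a parameter $w_0$. For every $w_0>0$ its truth value is unchanged.

By Fourier–Motzkin elimination, the subformula following the $j$th quantifier is equivalent to a Boolean combination of homogeneous inequalities in $w_0,\dots,w_j$. So there is a constant $\Lambda\ge1$ with this property: if $B>0$ and $|w_0|,\dots,|w_{j-1}|\le B$, every truth value that the subformula takes is taken at some $|w_j|\le\Lambda B$.

We may therefore set $w_0=B_0>0$ and restrict each $w_j$ to $[-B_j,B_j]$, provided that $B_j\ge\Lambda B_{j-1}$ for all $j$. To avoid computing $\Lambda$, set $B_m=1$ and bind $B_{m-1},\dots,B_0$, in that order, by the prefixes
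$$\exists B_j'\in(0,1]\ \ \forall B_j\in(0,B_j'].$$
If a formula has one truth value for all sufficiently small $B_j>0$, this prefix returns that value. Induction from $j=0$ shows that the new sentence is equivalent to the original.

All variables now lie in $[-1,1]$, and the remaining range conditions can be written into the formula. Finally, $\neg\chi$ is equivalent to $(1>0)\wedge\neg\chi$, and $\varphi$ to $\varphi\wedge\neg(0>0)$. With vacuous quantifiers, these identities express every connective and quantifier in reduced form at constant overhead. □

## 4 Marginal Weights of Non-Entropic Rules

Where $\rho_p$ is differentiable, write $\zeta^p_i(x)=\partial_i\rho_p(x)/p_i$. For an entropic rule, the direction of the vector $\zeta^p(x)$ does not depend on $p$. No other rule has this property.

**Proposition 6** *If the rule $\rho$ is not entropic, there are $n$, a vector $x\in\mathbb R^n$ with distinct entries, and positive rational probability vectors $p,p'$ such that $\rho_p$ and $\rho_{p'}$ are differentiable at $x$ and $\zeta^p(x),\zeta^{p'}(x)$ are linearly independent.*

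*Proof.* Call $x$ *generic* if its entries are distinct, $\rho_p$ is differentiable at $x$ for every positive rational $p$, and $\rho_{(1/2,1/2)}$ is differentiable at each pair $(x_i,x_j)$ with $i\ne j$. Almost every $x$ is generic. Genericity is preserved by permuting entries and by adding a constant.

Suppose that at each generic point, in every dimension, the vectors $\zeta^p(x)$ are all proportional. We show that $\rho$ is entropic. For almost every $u>0$, define
$$S(u)=\frac{\partial_2\rho_{(1/2,1/2)}(0,-u)}{\partial_1\rho_{(1/2,1/2)}(0,-u)} .$$
By Proposition 3(b), $0\le S\le1$.

Let $x$ be generic with largest entry $x_1$, and fix $i\neq1$. Then $\zeta^p_1(x)>0$, and $\zeta^p_i(x)/\zeta^p_1(x)$ is independent of $p$. Let $p$ tend to the vector with $p_1=p_i=1/2$. By Proposition 3(e), $\rho_p(z)\to\rho_{(1/2,1/2)}(z_1,z_i)$ for all $z$ near $x$. Pointwise convergence of convex functions on an open set implies convergence of gradients at a common point of differentiability (Rockafellar 1970, Theorem 24.5). The ratio is therefore $S(x_1-x_i)$. Since the entries of a gradient sum to one,
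$$\partial_i\rho_p(x)=\frac{p_iS(x_1-x_i)}{p_1+\sum_{j\ne1}p_jS(x_1-x_j)}\qquad(i\ne1).\tag{1}$$

Take $p$ proportional to $(K,1,1)$, with $K$ a positive integer, and put $G(u,v)=-\rho_p(0,-u,-v)$. This function is symmetric and Lipschitz. By Fubini's theorem there is a set $A\subset(0,\infty)$ of full measure, independent of $K$, such that for each $v\in A$,
$$\partial_uG(u,v)=\frac{S(u)}{K+S(u)+S(v)}\quad\text{for almost every }u>0.\tag{2}$$
For $a,b,c,d\in A$, compute $G(b,d)-G(a,d)-G(b,c)+G(a,c)$ by integrating in either variable. The result is
$$\int_a^b\frac{S(u)\,(S(c)-S(d))\,du}{(K+S(u)+S(c))(K+S(u)+S(d))}=\int_c^d\frac{S(v)\,(S(a)-S(b))\,dv}{(K+S(v)+S(a))(K+S(v)+S(b))}.$$
Multiplying by $K^2$ and letting $K\to\infty$ gives
$$(S(c)-S(d))\int_a^bS=(S(a)-S(b))\int_c^dS.\tag{3}$$

If $S=0$ almost everywhere, (1) describes the gradient of the maximum. Otherwise fix $c,d\in A$ with $\int_c^dS>0$. Then (3) gives a constant $\theta$ such that $S(b)=S(a)-\theta\int_a^bS$ on $A$. Hence $S(u)=s_0e^{-\theta u}$ on $A$, with $s_0>0$. Since $S$ is bounded, $\theta\ge0$.

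To determine $s_0$, take $K=1$, integrate (2) over $[a,b]$, and let $v\downarrow0$ in $A$. This gives
$$G(b,0)-G(a,0)=\int_a^b \frac{S}{1+s_0+S}.$$
But $G(u,0)=-\rho_{(2/3,1/3)}(0,-u)$, so by (1) the same difference equals $\int_a^bS/(2+S)$. Thus $s_0=1$, and (1) describes the gradient of $\mathrm{Ent}_\theta$.

In either case, one entropic rule has the same gradient as $\rho_p$ almost everywhere, for every $p$. Both functions are Lipschitz and vanish at zero, so they coincide. □

## 5 A Class of Scenario Trees

From now on, fix a non-entropic rule $\rho$, and take $x,p,p'$ from Proposition 6. Number the entries so that $x_1$ is the largest. The vectors $\zeta^p=\zeta^p(x)$ and $\zeta^{p'}=\zeta^{p'}(x)$ cannot both be supported on index 1. After exchanging $p$ and $p'$ if necessary, fix $j\ne1$ with $\zeta^p_j>0$.

### 5.1 Constants

For $\pi\in\{p,p'\}$, let $\bar\pi$ denote the other vector. By linear independence, the system
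$$\sum_i\pi_i\zeta^\pi_iU_i=0,\qquad\sum_i\pi_i\zeta^{\bar\pi}_iU_i=1\tag{4}$$
has a solution $U$. It represents a small change of costs that is neutral to a node facing probabilities $\pi$, but harmful to a predecessor facing $\bar\pi$.

Choose one solution for each $\pi$, and an integer $C$ exceeding both values of $\|U\|_\infty+2$. Let $R$ be the reciprocal of the smallest entry of $p$ and $p'$. Choose a rational $\beta$ with $0<\beta<\min\{1,p_1'\zeta^p_j\}$, and set
$$\kappa=\frac1{32RC},\qquad\mu=\frac\kappa8,\qquad\nu=\frac{\beta\kappa\mu}2,\qquad\varepsilon=\frac{\nu}{8RC}.$$

By (4) and Proposition 3(d), we can choose rational vectors $U^p,U^{p'}$ of maximum norm at most $C-1$, and a rational $r>0$, with the following property. Whenever $L$ has distribution $\pi$ and $\|Z-x_L\|_\infty\le r$, the marginal $q$ of each $Q\in\partial\rho(Z)$ satisfies
$$|q^\top U^\pi|\le\frac\nu4,\qquad\sum_i\bar\pi_i\frac{q_i}{\pi_i}U^{\bar\pi}_i\ge\frac78,\qquad\text{and, if }\pi=p,\quad\frac{p_1'q_j}{p_j}\ge\beta.\tag{5}$$
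We also require $2r<x_1-x_i$ for all $i\ne1$. Finally, choose a rational $\hat x$ with $\|\hat x-x\|_\infty\le r/2$, and put $\delta=r\varepsilon/(2C)$.

Our reductions use only these finitely many rational constants. They never evaluate $\rho$.

### 5.2 Trees and costs

A *design* is a finite rooted tree with at most two children per node and the following attributes. The root has depth zero.

- Each node $v$ has a *price* $t_v\in\{-\mu,\nu\}$.
- Each node is *risky* or *riskless*. Riskless nodes have odd depth and price $-\mu$.
- Some nodes with exactly one child are *insulating*. Each path from the root contains at most one of them.

Put $\pi^v=p$ at even depths and $\pi^v=p'$ at odd depths. From $v$, the process moves to each child with probability $2\kappa$, or with probability $\varepsilon$ if $v$ is insulating. It stops at the outcome $(v,i)$ with conditional probability
$$\pi^v_i-\sum_{u\text{ child of }v}\mathrm P(u\mid v)\,\pi^u_i .$$
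This number is positive, because $\varepsilon\le2\kappa$ and $4\kappa<1/R$. We identify each node with the event that it is reached, and give the outcome $(v,i)$ the *label* $L=i$. By induction from the leaves, $L$ has conditional distribution $\pi^v$ given $v$.

Let $V^v=U^{\pi^v}+t_v\mathbf 1$ if $v$ is risky, and $V^v=t_v\mathbf 1$ otherwise. Define the random variable
$$\Delta_v=\begin{cases}0&\text{if $v$ is not reached,}\\ V^v_1&\text{if $v$ is insulating and its child is reached,}\\ V^v_L&\text{otherwise.}\end{cases}$$
Then $|\Delta_v|\le C$. Each node chooses a *stake* $y_v\in[0,1]$, and the total cost is
$$Z(y)=\hat x_L+\sum_v\sigma_vy_v\Delta_v,\qquad\text{where }\ \sigma_v=\frac{\delta\,\kappa^{\operatorname{depth}(v)}}{\mathrm P(v)}.$$
If $u$ lies $d$ levels below $v$, then
$$\sigma_u\mathrm P(u\mid v)=\kappa^d\sigma_v.\tag{6}$$
Also $\sigma_v\le(2\kappa/\varepsilon)\,\delta\,2^{-\operatorname{depth}(v)}$, so the $\sigma_v$ along any path sum to at most $\delta/\varepsilon$. Consequently $\|Z(y)-x_L\|_\infty\le r$, and (5) applies at every node for all stakes.

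To obtain a scenario tree, put the nodes of depth $d$ at stage $d+1$, and let $T$ be the largest depth plus two. Extend each outcome to stage $T$ by a path without decisions. Charge all cost at stage $T$, through a variable constrained to equal $Z(y)$. This equation involves only stakes of ancestors. The added nodes have unique feasible solutions, and the objective at a design node is
$$F_v(y)=\rho(Z(y)\mid v).$$
These data have size polynomial in that of the design. Variables fixed at zero can be added to equalize dimensions within a stage.

We always impose the constraint that $y_v$ is at most the parent's stake. We call this bound the *limit* of $v$, and give the root limit 1.

### 5.3 Incentives

With $v$ understood, let $y^s$ be obtained from $y$ by setting $y_v=s$ and all stakes strictly below $v$ to zero. The *relative value* at $v$ is $F_v(y)-F_v(y^0)$. It differs from the objective by an amount fixed by the history.

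**Proposition 7** *The following hold at every node $v$ of every design, for stakes in $[0,1]$.*

(a) *Increasing $y_v$ alone changes $F_v$ at a rate between $\sigma_v(t_v-\nu/2)$ and $\sigma_v(t_v+\nu/2)$.*

(b) *Increasing the stake of a riskless child alone changes $F_v$ at a rate of at most $-2\nu\sigma_v$.*

(c) *Suppose $y$ respects all limits. Let $s\in[0,1]$, with $s=0$ if $v$ is insulating. Then, for some $t'$ with $|t'-t_v|\le\nu/2$,*
$$\frac{F_v(y)-F_v(y^s)}{\sigma_v}\ \ge\ t'(y_v-s)+\frac\kappa2\sum_{u\text{ risky child}}y_u-\frac\kappa4\sum_{u\text{ riskless child}}y_u .$$

(d) *Suppose $y$ respects all limits, and $v$ has a single child $u$, which is risky. If $y_u=y_v>0$, the relative value at $v$ is positive.*

*Proof.* Work conditionally on $v$. Let $Q$ be any subgradient at any $Z(y)$, with marginal $q$. Outcomes with label 1 cost more than all others. Proposition 3(b) therefore gives two bounds on the density of $Q$: it is at most $q_1/\pi^v_1\le R$ off label 1, and at least $q_j/\pi^v_j$ on label 1. Bounds valid for all subgradients bound the rates of change of a convex function.

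(a) By (5), $|q^\top V^v-t_v|\le\nu/4$. The variable $\Delta_v$ differs from $V^v_L$ only if $v$ is insulating. The difference is then at most $2C$, and it is confined to outcomes off label 1 with total probability at most $\varepsilon$. It contributes at most $2CR\varepsilon=\nu/4$. Thus
$$|\langle Q,\Delta_v\rangle-t_v|\le\nu/2.\tag{7}$$

(b) If $u$ is a riskless child, then $\pi^v=p$ and $\pi^u=p'$. Counting only outcomes with label 1, we get $Q(u)\ge\mathrm P(u\mid v)\,p_1'q_j/p_j\ge\beta\,\mathrm P(u\mid v)$. By (6),
$$\sigma_u\langle Q,\Delta_u\rangle=-\mu\sigma_uQ(u)\le-\beta\kappa\mu\,\sigma_v=-2\nu\sigma_v.$$

(c) On the event $v$, the cost $Z(y^s)$ is a function of the label. By Proposition 3(c), there is a subgradient $Q$ at this cost with density $q_L/\pi^v_L\le R$. The subgradient inequality gives
$$F_v(y)-F_v(y^s)\ge\sigma_v(y_v-s)\langle Q,\Delta_v\rangle+\sum_{u\text{ below }v}\sigma_uy_u\langle Q,\Delta_u\rangle.$$
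Take $t'=\langle Q,\Delta_v\rangle$, which satisfies (7). For a risky child $u$, (5) and (6) give
$$\sigma_u\langle Q,\Delta_u\rangle\ge\kappa\sigma_v\left(\tfrac78-R|t_u|-2CR\varepsilon\right)\ge\tfrac58\kappa\sigma_v,$$
where the last term in parentheses allows for $u$ being insulating. For a riskless child, the same quantity is at least $-R\mu\kappa\sigma_v\ge-\kappa\sigma_v/8$.

Under a child $u$ there are at most $2^{d-1}$ nodes lying $d\ge2$ levels below $v$, and each has stake at most $y_u$. By (6), their total contribution has absolute value at most
$$RC\sigma_vy_u\sum_{d\ge2}2^{d-1}\kappa^d\le4RC\kappa^2\sigma_vy_u=\tfrac18\kappa\sigma_vy_u .$$
Adding these estimates proves (c).

(d) Apply (c) with $s=0$, and note that $\kappa/2>\mu+\nu/2$. □

## 6 Complexity of Models with a Variable Horizon

### 6.1 The instance associated with a sentence

Take a reduced sentence whose quantified variables have distinct names. Choose an integer $M$ such that $|\ell|\le M-1$ for each of its atoms whenever all variables lie in $[-1,1]$.

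For each occurrence of a subformula we create a *selector*, a risky node with price $\nu$. The root is the selector of the whole sentence. Each selector has two children, called *inverters*, one risky and one riskless. All nodes other than selectors have price $-\mu$. The rest of the design depends on the subformula.

- **For $\exists w\in[-1,1]\,(\varphi\wedge\neg\chi)$,** the selector also chooses $w\in[-1,1]$. The only child of its risky inverter is the selector of $\varphi$. The only child of its riskless inverter is the selector of $\chi$.

- **For $\ell>0$,** the selector also chooses $z\in[0,1]$. Both inverters are insulating. Each has as its child a risky *threshold node*, whose only child is a risky *end node*.

  - Define the *offset* $h=z$ in the riskless branch and $h=z+\ell$ in the risky branch.
  - A threshold node with parent $u$ chooses, besides its stake, a *cap* $m$ with $0\le m\le M$ and $m\ge y_u-h$.
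  - The stake of its end node must be at most $m$.

There are no other insulating nodes. The variables in $\ell$ are chosen by ancestors, so all constraints have the required form. The instance is bounded, and it can be constructed in polynomial time. Every history satisfying the linear constraints can be extended, for instance with zero stakes and caps equal to $M$.

### 6.2 Threshold nodes

Fix the decisions of an atom's selector and its ancestors. Let $f(a,b)$ be the relative value at one of its threshold nodes when that node has stake $a$ and its end node has stake $b$.

The function $f$ is *the same in both branches*, and it does not depend on the inverters' stakes. Indeed, the two subtrees have identical probabilities and cost coefficients, and an insulating inverter adds only a constant to the costs within its child.

The function is continuous and convex, with $f(0,0)=0$. By Proposition 7(a) and (d), it is strictly decreasing in $a$, and
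$$f(a,0)<0<f(a,a)\qquad(0<a\le1).$$
Convexity in $b$ gives a unique zero $\tau(a)\in(0,a)$. For $b\in[0,a]$, we have $f(a,b)<0$ exactly when $b<\tau(a)$.

If $a<a'\le 1$, convexity along the ray through $(a,\tau(a))$ gives $f(a',a'\tau(a)/a)\ge0$. So $\tau(a)/a$ is nonincreasing, and
$$h^*(a)=a-\tau(a)\in(0,1)$$
is increasing in $a$.

By Proposition 7(a), the end node takes its largest allowed stake, $\min\{a,m\}$. A threshold node with limit $s>0$ therefore solves
$$\min\big\{f(a,\min\{a,m\})\ \big|\ 0\le a\le s,\ \ \max\{0,s-h\}\le m\le M\big\}.$$
The minimum is attained and is at most zero. A choice with $0<a\le m$ has positive value. A choice with $m<a<s$ is improved by increasing $a$. So every optimal stake is $0$ or $s$, and the minimum is negative exactly when some allowed cap is smaller than $\tau(s)$. In summary,
$$\text{every optimal stake is $0$ or $s$, and $0$ is optimal if and only if } h\le h^*(s).\tag{8}$$

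### 6.3 Evaluation of the sentence

**Proposition 8** *After every history satisfying the linear constraints, each recourse problem of the instance has an optimal solution. At an inverter or selector $v$ with limit $s>0$, the optimal stakes in the subtree are unique, and are as follows.*

(a) *An inverter has stake $s$, in which case we say that it* fires, *or stake $0$. All stakes below it are zero. An inverter above a threshold node fires exactly when $h\le h^*(s)$. An inverter above a selector fires exactly when that selector's formula is false.*

(b) *If a selector's formula is true, the selector and its riskless child have stake $s$, all other stakes are zero, and the relative value is at most $-\sigma_v\nu s/2$. If the formula is false, all stakes are zero.*

*Proof.* At a node with limit zero, all stakes in the subtree vanish and the objectives are constant. By backward induction, every extension satisfying the linear constraints is then optimal. Section 6.2 proves existence for end nodes and threshold nodes. We treat the other nodes by induction from the leaves, with $s>0$.

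*Inverters.* Stake zero gives relative value zero. After a stake $a\in(0,s]$, each optimal response of the child has stake $0$ or $a$, by (8) or the induction hypothesis. Response $a$ gives a positive relative value, by Proposition 7(d). Response $0$ gives a negative relative value that is strictly decreasing in $a$, by Proposition 7(a). The inverter therefore fires if response $0$ is available at $a=s$. It chooses zero if that response is available at no $a\in(0,s]$.

Above a selector, response $0$ is available exactly when the formula is false, whatever $a$ is. Above a threshold node, it is available exactly when $h\le h^*(a)$, and $h^*$ is increasing. In both cases one of the two alternatives applies, which proves (a).

*Selectors.* After a stake $a\in(0,s]$, each inverter has stake $0$ or $a$, and all deeper stakes vanish. Call the selector's choice *successful* if the riskless inverter fires and the risky one does not.

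By Proposition 7(a) and (b), the relative value of the successful pattern changes with $a$ at a rate of at most
$$\sigma_v\left(\tfrac32\nu-2\nu\right)=-\sigma_v\nu/2.$$
In each other pattern, the risky inverter's stake is at least the riskless inverter's stake. Proposition 7(c) then bounds the relative value below by $\sigma_v\nu a/2>0$.

It remains to show that, for each $a>0$, a successful choice exists exactly when the formula is true. For $\exists w\,(\varphi\wedge\neg\chi)$, part (a) says that success means choosing $w$ with $\varphi$ true and $\chi$ false. For an atom, success means
$$z\le h^*(a)<z+\ell .$$
The function $h^*$ may depend on the selector's stake and history. It does not depend on $z$, and it is the same in both branches. Success is thus impossible if $\ell\le0$, while $z=h^*(a)$ succeeds if $\ell>0$. □

Put $\eta=\delta\nu/8$, and fix a rational $\lambda$ within $\eta$ of $\rho_p(\hat x)-2\eta$. Both numbers depend only on the rule and the constants chosen for it.

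**Proposition 9** (MAIN RESULT) *For every non-entropic law-invariant convex rule $\rho$, the problem class* MLRP($\rho$) *is $\mathcal{AEXP}_{\rm poly}$-hard. This remains true for instances with all of the following properties.*

- *The instance is bounded, and all total costs lie in an interval depending only on $\rho$.*
- *The top-level problem has an optimal solution, as does each recourse problem after every history satisfying the linear constraints.*
- *The optimal value is at most $\lambda-\eta$ or at least $\lambda+\eta$.*
- *In all optimal solutions, one designated first-stage variable equals $1$ in the former case and $0$ in the latter.*

*Proof.* Apply the construction to the sentences of Proposition 5. Boundedness was noted in Section 6.1, the cost bound follows from $\|Z(y)-x_L\|_\infty\le r$, and Proposition 8 gives solvability.

At the root, the limit is 1, $\sigma_v=\delta$, and zero stakes give the value $\rho_p(\hat x)$. If the sentence is false, the optimal root stake is 0 and the value is $\rho_p(\hat x)\ge\lambda+\eta$. If it is true, the optimal root stake is 1 and the value is at most $\rho_p(\hat x)-4\eta\le\lambda-\eta$. □

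**Corollary 10** *For every non-entropic rule there is $c>0$ such that no deterministic algorithm with running time $O(2^{N^c})$, where $N$ is the input length, performs either of these tasks on all the instances of Proposition 9: approximating the optimal value with error less than $\eta$, or finding an optimal first-stage decision.*

*Proof.* By the time hierarchy theorem, some language in deterministic exponential time cannot be decided in time $O(2^m)$ on inputs of length $m$. Proposition 9 reduces it to either task, producing instances of length at most $m^d$ for some $d$ and all large $m$. Any $c<1/d$ suffices. □

### 6.4 A matching upper bound

The proof below uses the classical device for replacing several occurrences of a subformula by one (Fischer and Rabin 1974, Ferrante and Rackoff 1979).

**Proposition 11** *For every non-entropic polyhedral rule,* MLRP($\rho$) *is $\mathcal{AEXP}_{\rm poly}$-complete. This includes $\mathrm{MSD}_\gamma$ and $\mathrm{AVaR}_\alpha$ for rational $\gamma\in(0,1]$ and $\alpha\in(0,1)$.*

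*Proof.* By Proposition 9 and Berman's theorem, it suffices to translate an instance into a sentence of real addition in polynomial time. By Definition 2, comparisons between values of $F_v$ have formulas of polynomial size.

We build formulas $\Phi_v(X,b)$ and $\Psi_v(X,b)$, with the history as further free variables. They state that $b\in\{0,1\}$ is the truth value of "$X$ is feasible at $v$" and of "$X$ is optimal at $v$", respectively.

At stage $T-1$, $\Phi_v$ is quantifier free. At an earlier stage, it introduces one bit per child $u$, determines that bit by one occurrence of $\Psi_u$, and combines the bits with the linear constraints at $v$.

For $\Psi_v(X^0,b)$, take
$$\exists X^1\,\forall X^2\,\exists b_0,b_1,b_2\ \Big[\Theta\ \wedge\ \forall Y\,\forall e\,\Big(\bigvee_{i=0}^2(Y,e)=(X^i,b_i)\ \Rightarrow\ \Phi_v(Y,e)\Big)\Big].$$
The second conjunct makes $b_i$ the feasibility bit of $X^i$. The formula $\Theta$ states that one of the following holds:

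- $b=1$, $b_0=1$, and either $b_2=0$ or $F_v(X^0)\le F_v(X^2)$;
- $b=0$, and either $b_0=0$, or $b_1=1$ and $F_v(X^1)<F_v(X^0)$.

Each node's formula is used once, so the total size is polynomial. The required sentence says that some $X$ satisfies $\Phi_v(X,1)$ and $F_v(X)\le\lambda$, where $v$ is the root. □

## 7 Complexity of Models with a Fixed Horizon

Fix $T\ge3$ and put $k=T-1$. Given a formula $\psi$ in conjunctive normal form, with blocks of Boolean variables $\xi_1,\dots,\xi_{k-1}$, define
$$W_k=\neg\psi(\xi_1,\dots,\xi_{k-1}),\qquad W_t(\xi_1,\dots,\xi_{t-1})=\exists\xi_t\ \neg W_{t+1}(\xi_1,\dots,\xi_t).$$
Then $W_1$ has $k-1$ alternating quantifier blocks, the first existential. Its matrix is in conjunctive form if the last block is existential, and in disjunctive form otherwise. Deciding such formulas is $\Sigma^p_{k-1}$-complete (Stockmeyer 1976, Wrathall 1976).

Use the design consisting of a path $v_1,\dots,v_k$ of risky, non-insulating nodes with price $-\mu$. It has $T$ stages. Add the following decisions.

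- For $t<k$, node $v_t$ chooses a vector $\xi_t$ with entries in $[0,1]$.
- Node $v_{t+1}$ chooses a copy $\tilde\xi_t$ with entries in $[0,1]$, subject to $2\xi_t-\mathbf 1\le\tilde\xi_t\le2\xi_t$.
- For each clause, node $v_k$ chooses a number in $[0,1]$ that is at most $1-l$ for every literal $l$ of the clause. Literals are evaluated at the copies, with negation read as subtraction from one. The stake of $v_k$ is at most the sum of these numbers.

A binary $\xi_t$ forces $\tilde\xi_t=\xi_t$. For any $\xi_t$, rounding to a nearest binary vector gives an allowed copy.

**Proposition 12** *For every non-entropic rule $\rho$ and fixed $T\ge3$, $\mathrm{MLRP}_T(\rho)$ is $\Sigma^p_{T-2}$-hard. So are finding an optimal solution and approximating the optimal value with error less than $\eta$. One fixed scenario tree and a finite set of coefficients, both depending only on $\rho$ and $T$, suffice.*

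*Proof.* Consider histories at $v_t$ in which $\tilde\xi_1,\dots,\tilde\xi_{t-2}$ are binary. Call such a history *winning* if some allowed binary $\tilde\xi_{t-1}$ makes $W_t$ true at the copies. Call it *losing* if $\xi_{t-1}$ is binary and its forced copy makes $W_t$ false. The empty history is winning or losing according to the truth of $W_1$.

We claim that optimal solutions exist in both cases. Their stakes are $(s,0,\dots,0)$ after a winning history with limit $s$, and all zero after a losing history.

Node $v_k$ maximizes its stake, by Proposition 7(a). After a winning history it can falsify a clause and take stake $s$. After a losing history all clause numbers are forced to zero, and so is its stake.

Now let $t<k$. After a winning history, $v_t$ can take stake $s$ and make binary choices that leave a losing history to $v_{t+1}$. The resulting stakes are $(s,0,\dots,0)$. Proposition 7(c), in which $t'<0$, shows that every other vector of stakes respecting the limits is strictly worse.

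After a losing history, every choice at $v_t$ leaves a winning history, because $v_{t+1}$ can round $\xi_t$. The attainable stakes are thus $(a,a,0,\dots,0)$ for $a\in[0,s]$. By Proposition 7(d), only $a=0$ is optimal. This proves the claim.

If $W_1$ is false, the optimal root stake is 0 and the value is $\rho_p(\hat x)\ge\lambda+\eta$. If it is true, the root stake is 1 and the value is at most $\rho_p(\hat x)-\delta(\mu-\nu/2)\le\lambda-\eta$. □

**Proposition 13** *For every non-entropic polyhedral rule and fixed $T\ge3$, $\mathrm{MLRP}_T(\rho)$ is $\Sigma^p_{T-2}$-complete.*

*Proof.* Sugishita and Carvalho (2026a, Theorem 1) prove that, for fixed $k$, deciding whether a rational optimistic $k$-level linear program has a feasible solution of value at most a given number lies in $\Sigma^p_{k-1}$. The constraints of each level may involve the variables of all levels.

Form such a program with $k=T-1$. Level $t$ controls the decisions of stage $t$ and imposes that stage's constraints. The last level also takes over stage $T$. For each node $v$ of stage $t$, level $t$ additionally controls the auxiliary vector that represents $F_v$ in Definition 2, and imposes the corresponding inequalities. It minimizes the sum of the auxiliary objectives.

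Given the history, the problems of different nodes at one stage are independent. Their sum is therefore minimized exactly when each is minimized. By backward induction, the optimal solutions of level $t$ project onto the product of the optimal solution sets at stage $t$. The two decision problems thus have the same answer, and Proposition 12 supplies hardness. □

## 8 Modeling Implications and Concluding Remarks

Among law-invariant convex rules, the entropic family is the only way to avoid these lower bounds by the choice of risk measure. Inside the family, a bounded multilevel model has the value of one convex program. Outside it, no algorithm can handle all horizons in polynomial time, however mild the risk aversion is.

The main result also limits reformulations. Eckstein et al. solve three-stage instances by converting them to mixed-integer linear programs. No polynomial-time conversion that preserves the answer can exist for arbitrary horizons and a non-entropic rule. It would place nondeterministic exponential time inside $\mathcal{NP}$, contrary to the nondeterministic time hierarchy theorem.

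These are worst-case results, and the gap $\eta$ depends on the rule. The exponential bound needs a growing number of stages. Its sign test also relies on exact optimality of the recourse decisions, as the model prescribes. We have not determined the complexity when each recourse problem may be solved only approximately, and we give no upper bounds for non-polyhedral, non-entropic rules.
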